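\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\INC}{\mathcal{INC}}
\newcommand{\MINC}{\mathcal{MINC}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Strip}{\mathrm{STRIP}}
\newcommand{\BIT}{\mathrm{BIT}}
\newcommand{\nem}{\triangledown}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\fld}{fld}
\DeclareMathOperator{\cl}{cl}

\title{The expressive power of inclusion atoms\\ of bounded arity on ordered models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inclusion logic extends first-order logic by inclusion atoms. It is interpreted on teams, that is, on sets of assignments; we use the standard lax semantics. We prove that its arity hierarchy is strict on finite linear orders, already for formulas with one free variable. For every $k\ge 2$ there is such a formula with atoms of arity at most $k$ that is not equivalent to any formula with atoms of arity less than $k$, even if the latter may use arbitrary built-in relations. The corresponding problem for sentences remains open.

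Behind this result is a general closure theorem. If a homomorphism closed class of finite relations is definable, as a property of teams, with $k$-ary inclusion atoms and arbitrary built-in relations, then it is closed under a simulation game in which $k$ pebbles are kept between phases. The game does not refer to the built-in relations. We also show that satisfiability for modal logic with unary inclusion atoms is PSPACE-complete, which answers a question of Hella and Stumpf.
\end{abstract}

\section{Introduction}

Inclusion logic, $\INC$, is obtained from first-order logic by adding \emph{inclusion atoms}
\[
x_1\ldots x_k\subseteq y_1\ldots y_k .
\]
Its formulas are evaluated on sets of assignments, called \emph{teams}. The atom says that every tuple of values taken by $\bar x$ in the team is also taken by $\bar y$. A formula with $r$ free variables thus defines a property of $r$-ary relations. The number $k$ is the \emph{arity} of the atom. We write $\INC_k$ for the fragment in which all atoms have arity at most $k$. Variables and quantifiers are not restricted in this fragment.

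Team semantics goes back to Hodges \cite{hodges}, and is the basis of the dependence logic of V\"a\"an\"anen \cite{vaananen}. Inclusion atoms were introduced by Galliani \cite{galliani}. Galliani and Hella \cite{gh} showed that sentences of $\INC$ have the expressive power of positive greatest fixed point logic, so that they capture PTIME on finite ordered models.

Hella and Stumpf \cite{hs} characterised the expressive power of the modal counterpart $\MINC$ of this logic by closure under unions, closure under bounded bisimulation and the empty team property. Their proof shows that in modal logic all inclusion atoms can be replaced by unary ones, or by a nonemptiness operator $\nem$. By counting the elements that cannot be removed from a team, they also showed that the replacement by $\nem$ has exponential cost. They ended by asking for the complexity of satisfiability when only unary atoms are allowed. Behind these results is the question of what atoms of large arity can do that atoms of small arity cannot.

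In the first-order case two hierarchy theorems are known. Hannula \cite{hannula} proved that $\INC_k$ is stronger than $\INC_{k-1}$ on finite graphs. His proof builds on the arity hierarchy of Grohe \cite{grohe}, and it needs models with many automorphisms. He proposed to study the fragments on ordered models, and pointed out that for least fixed point logic either answer to the ordered problem would separate complexity classes \cite{imhof}. Hella, Luosto and V\"a\"an\"anen \cite{hlv} used a notion of dimension to prove that the $k$-ary atom is not definable from atoms of smaller arity, even with Lindstr\"om quantifiers. Their argument does not need automorphisms, but it needs a number of free variables that grows with $k$. With one free variable on $n$ elements the dimension is at most $2^n$, and there are at most $n$ irremovable elements in the sense of \cite{hs}. Unary atoms essentially reach both bounds. These results therefore leave open whether, on ordered models, some fixed arity suffices for all definable properties of sets, or of graphs.

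In this paper we show that no fixed arity suffices. We introduce \emph{$(k,\ell)$-simulation} between finite relations. It corresponds to an existential pebble game played in phases: at most $\ell$ pebbles are placed during a phase, and at most $k$ are kept for the next one. Our first main result (Theorem~\ref{closure}) says that built-in relations cannot defeat this game:
\begin{itemize}
\item if a homomorphism closed class of finite relations is definable, as a property of teams, in $\INC_k$ with arbitrary built-in relations, then it is closed under $(k,\ell)$-simulation for some $\ell$.
\end{itemize}
A version of this holds for every isomorphism closed class. Lower bounds for arity on ordered models can thus be proved by playing on two unordered relations, with no loss in the parameter $k$.

Our second main result (Theorem~\ref{hierarchy}) is the hierarchy theorem:
\begin{itemize}
\item for every $k\ge2$ there is a formula of $\INC_k$ with one free variable, in the vocabulary $\{<\}$, which is not equivalent on finite linear orders to any formula of $\INC_{k-1}$, whatever built-in relations the latter uses.
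\end{itemize}
A team of one variable on a linear order is just a binary word. Both results remain true if $\nem$ is added to the logic. They concern formulas and not sentences. In the last section we explain why the same statement for sentences would imply new lower bounds for general Boolean circuits.

The starting point of the proofs is a description of team semantics by tables of values of the atoms. This also gives our third result (Theorem~\ref{pspace}): satisfiability for $\MINC$ with unary atoms, or with atoms of any fixed arity, is PSPACE-complete. For unbounded arity the problem is EXPTIME-complete \cite{hkmv}.

The closure theorem is proved by the approximation method of Razborov \cite{razborov}, with closed families as in Alon and Boppana \cite{ab}. Several ingredients have precedents. Monotone circuit bounds were applied to Datalog in \cite{acy,fv}, and the arity of Datalog programs was studied in \cite{ac}. Approximations were related to circuits with loops in \cite{nm}. Our test inputs are those of the lifting theorems for monotone circuits \cite{ggks,lmmpz}. However, every formula of $\INC$ has monotone circuits of polynomial size, and the exponent is not bounded in terms of the arity. So lower bounds for size do not separate the fragments. Neither do the size--depth trade-offs stated in \cite{gmrs,rfjnp}, in which either the upper bound is quasipolynomial or the increase in size is polynomial.

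Our proof uses two different bounds for the approximating terms. A large bound is used inside one step of a fixed point computation, and the bound $k$ is used between steps. The error caused by the small bound is charged only once to each stored bit, however many steps there are. The two bounds correspond to the two parameters of the simulation.

\section{Basic definitions and preliminaries}

In this section we give the semantics in a form that covers both the modal and the first-order case. We then define built-in relations and simulations. We write $[n]=\{0,\ldots,n-1\}$, and we identify functions with their graphs.

\subsection{Syntax and team semantics}

\begin{definition}
The formulas of $\MINC(\nem)$ are generated by the grammar
\[
\varphi:=p\mid\neg p\mid(\varphi\land\varphi)\mid(\varphi\lor\varphi)\mid\Diamond\varphi\mid\Box\varphi\mid\bar\alpha\subseteq\bar\beta\mid\nem\varphi,
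\]
where $\bar\alpha$ and $\bar\beta$ are tuples of basic modal formulas of the same length. This length is the \emph{arity} of the atom. Omitting $\nem$ gives $\MINC$.
\end{definition}

Let $K=(W,R,V)$ be a Kripke model. A \emph{team} is a set $T\subseteq W$. We write $R[T]$ for the set of successors of elements of $T$. We write $T[R]S$ if $S\subseteq R[T]$ and every element of $T$ has a successor in $S$. The tuple of truth values of $\bar\alpha$ at $w$ is denoted by $\bar\alpha(w)$, and we put $T(\bar\alpha)=\{\bar\alpha(w)\mid w\in T\}$.

\begin{definition}\label{semantics}
A team satisfies a literal if all its elements do. The other clauses are:
\begin{align*}
K,T&\models\varphi\land\psi&&\iff K,T\models\varphi\text{ and }K,T\models\psi,\\
K,T&\models\varphi\lor\psi&&\iff T=T_1\cup T_2\text{ with }K,T_1\models\varphi\text{ and }K,T_2\models\psi,\\
K,T&\models\Diamond\varphi&&\iff K,S\models\varphi\text{ for some $S$ with }T[R]S,\\
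K,T&\models\Box\varphi&&\iff K,R[T]\models\varphi,\\
K,T&\models\bar\alpha\subseteq\bar\beta&&\iff T(\bar\alpha)\subseteq T(\bar\beta),\\
K,T&\models\nem\varphi&&\iff T=\emptyset\text{ or }K,S\models\varphi\text{ for some nonempty }S\subseteq T.
\end{align*}
\end{definition}

The formulas of $\INC_k(\nem)$ are built from first-order literals and atoms $\bar x\subseteq\bar y$ of arity at most $k$ by means of $\land,\lor,\exists,\forall$ and $\nem$. Those without $\nem$ form $\INC_k$. To evaluate a formula in a model $M$, fix a finite set of variables containing those of the formula, and let $W$ be the set of all assignments to them. Let $R_x$ relate the assignments that agree outside $x$, and let $\bar x(w)$ be the tuple of values that $w$ gives to $\bar x$. Then $M,T\models\varphi$ is given by Definition~\ref{semantics}, with $\exists x$ and $\forall x$ read as the diamond and the box of $R_x$.

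For $\INC_k$ this is the usual lax semantics, in which only the values of the free variables matter \cite{galliani}. The empty team satisfies every formula. A team satisfies a first-order formula if and only if all its elements do.

\subsection{Definability with built-in relations}

By a \emph{relation} we mean a finite set $A$ of $r$-tuples, for some $r\ge1$. Its \emph{field} $\fld(A)$ is the set of elements that occur in it. A \emph{partial homomorphism} from $A$ to $B$ is a partial function $f$ from $\fld(A)$ to $\fld(B)$ which maps into $B$ every tuple of $A$ whose components lie in $\dom(f)$. If $f$ is total, it is a \emph{homomorphism}. We write $A\to B$ if there is a homomorphism from $A$ to $B$.

Throughout, $\cK$ denotes an isomorphism closed class of nonempty relations of a fixed arity $r$. It is \emph{closed under homomorphisms} if $A\in\cK$ and $A\to B$ imply $B\in\cK$.

\begin{definition}
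Let $\bar x$ be a tuple of $r$ distinct variables. A formula $\varphi(\bar x)$ \emph{defines $\cK$ on $M$} if for all nonempty teams $T$,
\[
M,T\models\varphi\iff T(\bar x)\in\cK .
\]
The class $\cK$ is \emph{definable with built-in relations} in a logic if some formula of the logic, in some vocabulary, defines $\cK$ on arbitrarily large finite models.
\end{definition}

The models may be chosen freely. They may carry a linear order, arithmetic, or relations that are not computable.

\subsection{Simulation}

The next notion is a variant of the existential pebble game of Kolaitis and Vardi \cite{kv}.

\begin{definition}
A \emph{$(k,\ell)$-simulation} from $A$ to $B$ is a sequence $I_0\supseteq I_1\supseteq\cdots\supseteq I_\ell$ of nonempty sets of partial homomorphisms from $A$ to $B$ with the following properties.
\begin{enumerate}
\item[(S1)] If $f\in I_i$ and $g\subseteq f$, then $g\in I_i$.
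\item[(S2)] If $f\in I_{i+1}$ and $e\in\fld(A)$, then there is $g\in I_i$ with $f\subseteq g$ and $e\in\dom(g)$.
\item[(S3)] If $f\in I_0$ and $|f|\le k$, then $f\in I_\ell$.
\end{enumerate}
We write $A\preceq_{k,\ell}B$ if such a sequence exists. A class $\cK$ is \emph{closed under $(k,\ell)$-simulation} if $A\in\cK$ and $A\preceq_{k,\ell}B$ imply $B\in\cK$.
\end{definition}

In terms of a game, $I_i$ consists of positions from which the second player can answer $i$ further moves. By (S3), she can answer $\ell$ moves again whenever at most $k$ pebbles are left on the board.

\section{Inclusion atoms and tables}

In this section we show that the members of a team interact only through the sets of values of the atoms. This is a form of the fixed point translation of \cite{gh} that keeps track of arity. One relation for each atom was also used by R\"onnholm \cite{ronnholm}, and the function $F$ below is a strategy in the semantic game of \cite{hs}.

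Fix a modal or first-order formula $\varphi$ and a model $K$. By a subformula we always mean an occurrence.

\begin{definition}\label{table}
The \emph{entries} of $\varphi$ are its subformulas of the form $\nem\theta$, and the pairs $(\psi,\bar v)$ where $\psi$ is an inclusion atom in $\varphi$ and $\bar v$ is a tuple of values whose length is the arity of $\psi$. A \emph{table} is a set of entries.

For a table $Q$ and a subformula $\psi$, define $\|\psi\|_Q\subseteq W$ as in ordinary Kripke semantics, with two additional clauses:
\begin{itemize}
\item if $\psi$ is $\bar\alpha\subseteq\bar\beta$, then $w\in\|\psi\|_Q$ if and only if $(\psi,\bar\alpha(w))\in Q$;
\item if $\psi$ is $\nem\theta$, then $w\in\|\psi\|_Q$ if and only if $\psi\in Q$.
\end{itemize}
Given also a team $T$, put $F(\varphi)=T\cap\|\varphi\|_Q$. If $\theta$ is an immediate subformula of $\psi$, put
\[
F(\theta)=\begin{cases}
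R[F(\psi)]\cap\|\theta\|_Q&\text{if $\psi$ is $\Diamond\theta$ or $\Box\theta$, with accessibility relation $R$,}\\
F(\psi)\cap\|\theta\|_Q&\text{otherwise.}
\end{cases}
\]
Inclusion atoms have no immediate subformulas here. The table $\Gamma_T(Q)$ consists of the entries $\nem\theta$ with $F(\theta)\ne\emptyset$, and the entries $(\psi,\bar\beta(w))$ where $\psi$ is $\bar\alpha\subseteq\bar\beta$ and $w\in F(\psi)$.
\end{definition}

The sets $\|\psi\|_Q$ grow with $Q$, and $\Gamma_T(Q)$ grows with both $T$ and $Q$. Moreover, $\Gamma_T(Q)$ is the union of the tables $\Gamma_{\{w\}}(Q)$ with $w\in T\cap\|\varphi\|_Q$.

\begin{lemma}\label{tables}
$K,T\models\varphi$ if and only if there is a table $Q$ such that $T\subseteq\|\varphi\|_Q$ and $Q\subseteq\Gamma_T(Q)$.
\end{lemma}

\begin{proof}
Let $Q$ be such a table. Then $F(\varphi)=T$, and $F(\psi)\subseteq\|\psi\|_Q$ for all $\psi$. We show by induction that $K,F(\psi)\models\psi$.
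\begin{itemize}
\item For literals this is immediate.
\item If $\psi=\theta\land\eta$, then $F(\theta)=F(\eta)=F(\psi)$. If $\psi=\theta\lor\eta$, then $F(\theta)\cup F(\eta)=F(\psi)$.
\item If $\psi=\Diamond\theta$, then $F(\psi)[R]F(\theta)$. If $\psi=\Box\theta$, then $F(\theta)=R[F(\psi)]$.
\item Let $\psi$ be $\bar\alpha\subseteq\bar\beta$ and $w\in F(\psi)$. Then $(\psi,\bar\alpha(w))\in Q\subseteq\Gamma_T(Q)$, so $\bar\alpha(w)=\bar\beta(v)$ for some $v\in F(\psi)$.
\item Let $\psi=\nem\theta$ and $F(\psi)\ne\emptyset$. Then $\psi\in Q\subseteq\Gamma_T(Q)$, so $F(\theta)$ is a nonempty subset of $F(\psi)$.
\end{itemize}

Conversely, assume that $K,T\models\varphi$. Unfolding Definition~\ref{semantics} gives for each subformula $\psi$ a witnessing team $H(\psi)$ that satisfies it, with $H(\varphi)=T$. If $H(\nem\theta)=\emptyset$, we take $H(\theta)=\emptyset$. Let $Q$ be defined from $H$ in the way $\Gamma_T$ is defined from $F$. An induction from the atoms upwards gives $H(\psi)\subseteq\|\psi\|_Q$; in particular, $T\subseteq\|\varphi\|_Q$. An induction from $\varphi$ downwards then gives $H(\psi)\subseteq F(\psi)$. Hence $Q\subseteq\Gamma_T(Q)$.
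\end{proof}

We can now answer the question of \cite{hs}. A formula is \emph{satisfiable} if some nonempty team satisfies it.

\begin{theorem}\label{pspace}
For every fixed $k\ge1$, satisfiability for formulas of $\MINC$ with atoms of arity at most $k$ is \textup{PSPACE}-complete. The same holds for $\MINC(\nem)$.
\end{theorem}

\begin{proof}
Satisfiability for basic modal logic is PSPACE-complete \cite{ladner}, which gives hardness.

A table $Q$ has at most $2^k|\varphi|$ entries. Each set $\|\psi\|_Q$ is defined, uniformly in the model, by a basic modal formula $\psi^Q$ of polynomial size. For an entry $q$, let $\varphi=\psi_0,\ldots,\psi_j$ be the path in the syntax tree that ends in $\psi$ if $q=(\psi,\bar v)$, and in $\theta$ if $q=\nem\theta$. Put
\[
\delta_q:=\psi_0^Q\land O_0\bigl(\psi_1^Q\land O_1(\cdots O_{j-1}(\psi_j^Q\land\varepsilon)\cdots)\bigr).
\]
Here $O_i$ is $\Diamond$ if $\psi_i$ begins with a modal operator, and is omitted otherwise. If $q=(\psi,\bar v)$, then $\varepsilon$ says that the right-hand side of $\psi$ has value $\bar v$; otherwise $\varepsilon$ is a tautology. By Definition~\ref{table}, $\delta_q$ is true at $w$ if and only if $q\in\Gamma_{\{w\}}(Q)$.

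We claim that $\varphi$ is satisfiable if and only if, for some $Q$, each of the formulas $\varphi^Q$ and $\delta_q$, $q\in Q$, is satisfiable. The forward direction follows from Lemma~\ref{tables}. For the converse, take the disjoint union of pointed models of these formulas, and let $T$ be the set of their distinguished points. Then $\emptyset\ne T\subseteq\|\varphi\|_Q$ and $Q\subseteq\Gamma_T(Q)$, so $T$ satisfies $\varphi$. The condition can be tested in polynomial space by going through all tables.
\end{proof}

In the first-order case we use the lemma to turn formulas into monotone computations. A \emph{monotone expression} is a finite tree built from Boolean variables by conjunctions and disjunctions with any number of arguments. The empty conjunction and the empty disjunction serve as constants. Variables have height $0$, constants have height $1$, and any other node is one higher than its highest child.

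\begin{definition}
Let $M$ be a set of $n\ge2$ elements. A \emph{$(k,c)$-system} over $M^r$ has an \emph{input} variable for each tuple in $M^r$, and $N\le cn^k$ further variables, called \emph{flags}. It consists of a monotone expression $G_q$ for each flag $q$, and of a monotone \emph{output} expression $G$. These expressions have height at most $c$, and at most $n^c$ nodes in total.

The system runs on a set $X\subseteq M^r$ in stages $0,\ldots,N$. An input is true if its tuple is in $X$. All flags are true at stage $0$, and $q$ is true at stage $t+1$ if and only if $G_q$ is true at stage $t$. The system \emph{accepts} $X$ if $G$ is true at stage $N$.
\end{definition}

\begin{proposition}\label{systems}
For every $\varphi(x_1,\ldots,x_r)\in\INC_k(\nem)$ there is an integer $c$ with the following property. For every finite model $M$ with at least two elements, there is a $(k,c)$-system over $M^r$ which accepts $X$ if and only if $M,S\models\varphi$ for some nonempty team $S$ with $S(\bar x)\subseteq X$.
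\end{proposition}

\begin{proof}
Let $n=|M|$, let $W$ be the set of assignments to $\bar x$ and the other variables of $\varphi$, and put $T=\{w\in W\mid\bar x(w)\in X\}$. The flags are the entries of $\varphi$, of which there are at most $|\varphi|n^k$. Consider the statements
\[
q\in\Gamma_T(Q)\qquad\text{and}\qquad T\cap\|\varphi\|_Q\ne\emptyset .
\]
By Definition~\ref{table}, they are built from constants and statements of the forms $\bar a\in X$ and $q'\in Q$ by a bounded number of nested conjunctions and disjunctions. Each of these has at most $|W|=n^{O(1)}$ arguments. The relations of $M$ only determine the constants. Take the resulting expressions as $G_q$ and $G$.

The set of true flags decreases from stage to stage. At stage $N$ it is therefore the greatest fixed point $Q^*$ of $\Gamma_T$, which includes every $Q$ with $Q\subseteq\Gamma_T(Q)$. Put $S^*=T\cap\|\varphi\|_{Q^*}$. Then $\Gamma_{S^*}(Q^*)=\Gamma_T(Q^*)=Q^*$, so $S^*$ satisfies $\varphi$ by Lemma~\ref{tables}. If $S\subseteq T$ satisfies $\varphi$, and $Q$ is the table given by that lemma, then $Q\subseteq\Gamma_S(Q)\subseteq\Gamma_T(Q)$. Hence $Q\subseteq Q^*$ and $S\subseteq S^*$. The system accepts exactly when $S^*\neq\emptyset$, as required.
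\end{proof}

\section{Closure under simulation}

In this section we prove that a large $(k,c)$-system which accepts all copies of $A$ also accepts a relation that maps into $B$, provided that $A\preceq_{k,\ell}B$ for a suitable $\ell$. Fix $k$, $c$ and $r$, and put
\[
b=2c+k+r,\qquad \ell=(c+1)b .
\]
Fix also nonempty $r$-ary relations $A$ and $B$, and a $(k,\ell)$-simulation $I_0,\ldots,I_\ell$ from $A$ to $B$. Let $D=\fld(A)$. We consider a $(k,c)$-system over $M^r$, where $n=|M|$ tends to infinity. All estimates depend only on $n$ and on the data just fixed.

Let $m=\lfloor n/|D|\rfloor$, and identify $D\times[m]$ with a subset of $M$. We run the system on two kinds of relations. For $P\colon D\to[m]$ and $\chi\colon D\times[m]\to\fld(B)$, let
\begin{align*}
X_P&=\bigl\{\bigl((e_1,P(e_1)),\ldots,(e_r,P(e_r))\bigr)\bigm|(e_1,\ldots,e_r)\in A\bigr\},\\
Y_\chi&=\bigl\{(u_1,\ldots,u_r)\in(D\times[m])^r\bigm|(\chi(u_1),\ldots,\chi(u_r))\in B\bigr\}.
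\end{align*}
Then $X_P$ is isomorphic to $A$, and $Y_\chi\to B$.

\subsection{Approximators}

A \emph{term} is a partial function from $D$ to $[m]$ of size at most $b$. A family of terms \emph{covers} a partial or total function $P$ if it has a member $a\subseteq P$.

Let $s=\lceil(\log_2 n)^2\rceil$; we may assume that $s\ge2$. A \emph{sunflower} is a set of $s$ distinct terms with the same domain, any two of which have the same intersection. This intersection is the \emph{core}. It is a proper subset of each of the $s$ terms. A family is \emph{closed} if it contains the core of every sunflower included in it. We write $\cl(\cA)$ for the least closed family that includes $\cA$.

The sunflower lemma of Erd\H os and Rado \cite{er} states that among more than $j!(s-1)^j$ sets of size $j$ there are $s$ sets whose pairwise intersections coincide. Applying it to each domain, we see that a family of terms without a sunflower has at most
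\[
\Lambda:=2^{|D|}\,b!\,s^b=(\log n)^{O(1)}
\]
members. The next lemma applies this bound to a whole chain of families at once.

\begin{lemma}\label{chain}
Let $\cA_0\supseteq\cA_1\supseteq\cdots\supseteq\cA_j$ be closed families. Then at most $\Lambda$ terms are minimal, with respect to inclusion, in at least one of them.
\end{lemma}

\begin{proof}
Otherwise there is a sunflower $a_1,\ldots,a_s$ such that each $a_i$ is minimal in some $\cA_{t_i}$. We may assume that $t_1$ is the least of these indices. Then $\cA_{t_1}$ includes the sunflower, and hence contains its core. This contradicts the minimality of $a_1$.
\end{proof}

\begin{definition}
For each node $g$ of the system and each stage $t$, the \emph{approximator} $[g]_t$ is the following family of terms.
\begin{enumerate}
\item[i)] Let $g$ be an input. If its tuple is $((e_1,i_1),\ldots,(e_r,i_r))\in(D\times[m])^r$, where $(e_1,\ldots,e_r)\in A$ and $a=\{(e_1,i_1),\ldots,(e_r,i_r)\}$ is a function, then $[g]_t=\{a\}$. For all other inputs $[g]_t=\emptyset$.
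\item[ii)] For a flag $q$, the family $[q]_0$ consists of all terms of size at most $k$, and
\[
[q]_{t+1}=\{a\in[G_q]_t\mid |a|\le k\}.
\]
\item[iii)] If $g=\bigvee_jg_j$, then $[g]_t=\cl\bigl(\bigcup_j[g_j]_t\bigr)$.
\item[iv)] If $g=\bigwedge_jg_j$, then $[g]_t=\cl\bigl(\{a\mid a\text{ is a term covered by every }[g_j]_t\}\bigr)$.
\end{enumerate}
\end{definition}

The approximators do not depend on $P$ or $\chi$, and they are all closed. We have $[q]_1\subseteq[q]_0$, and all operations in the definition preserve inclusion. So, by induction on the stage and the height,
\begin{equation}\label{decreasing}
[g]_0\supseteq[g]_1\supseteq\cdots\supseteq[g]_N\qquad\text{for every node }g.
\end{equation}

We first compare the approximators with the run on a random copy of $A$.

\begin{lemma}\label{positive}
Choose $P$ uniformly at random. With probability tending to $1$, the following holds for all nodes $g$ and stages $t$: if $g$ is true at stage $t$ on $X_P$, then $[g]_t$ covers $P$.
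\end{lemma}

\begin{proof}
Consider the following events.
\begin{enumerate}
\item[(a)] For some flag $q$ and some $t<N$, the family $[G_q]_t$ covers $P$ but $[q]_{t+1}$ does not.
\item[(b)] For some $g=\bigwedge_jg_j$ and some $t$, every $[g_j]_t$ covers $P$ but $[g]_t$ does not.
\end{enumerate}
The implication in the lemma always holds for inputs and for flags at stage $0$, and it passes from the children of a disjunction to the disjunction. If neither (a) nor (b) occurs, it therefore holds everywhere, by induction on the stage and the height. We bound the two probabilities, using the fact that $P$ extends a given partial function $a$ with probability $m^{-|a|}$.

If (a) occurs for $q$ and $t$, then $P$ extends a minimal member of $[G_q]_t$, and this member has size greater than $k$. By \eqref{decreasing} and Lemma~\ref{chain}, there are at most $\Lambda$ such terms for each $q$, counted over all stages together. So (a) has probability at most
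\[
cn^k\cdot\Lambda\cdot m^{-(k+1)}=o(1).
\]

For (b), fix $g$ and $t$. We build a tree whose vertices are labelled by partial functions from $D$ to $[m]$. The root is labelled by $\emptyset$. Suppose that a vertex has a label $a$ with $|a|\le b$, and that some $[g_j]_t$ does not cover $a$. Fix one such $j$. For every minimal $a'\in[g_j]_t$ such that $a\cup a'$ is a function, give the vertex a successor labelled by $a\cup a'$. No other vertices have successors. Labels grow strictly along branches, so the tree has depth at most $b+1$. By Lemma~\ref{chain}, a vertex has at most $\Lambda$ successors. Hence there are at most $\Lambda^{b+1}$ leaves.

Assume that (b) occurs for $g$ and $t$, and consider a vertex with a label $a\subseteq P$ of size at most $b$. Since $[g]_t$ does not cover $P$, we have $a\notin[g]_t$. Thus some $j$ was fixed at this vertex. As $[g_j]_t$ covers $P$, the vertex has a successor whose label is included in $P$. Starting from the root, we therefore reach a leaf whose label is included in $P$ and has size greater than $b$.

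There are $O(n^{c+k})$ pairs $(g,t)$, and $c+k\le b$. So (b) has probability at most
\[
O(n^{c+k})\cdot\Lambda^{b+1}\cdot m^{-(b+1)}=o(1).\qedhere
\]
\end{proof}

We next compare the approximators with the run on $Y_\chi$. This is where the simulation is used. For a term $a$, let $\chi[a]$ be the partial function from $D$ to $\fld(B)$ that maps each $e\in\dom(a)$ to $\chi(e,a(e))$.

\begin{lemma}\label{negative}
Choose $\chi$ uniformly at random. With probability tending to $1$, the following holds for all nodes $g$, stages $t$ and terms $a\in[g]_t$: if $g$ has height $d$ and
\[
\chi[a]\in I_{(d+1)b-|a|},
\]
then $g$ is true at stage $t$ on $Y_\chi$.
\end{lemma}

\begin{proof}
The index lies between $0$ and $\ell$, because $|a|\le b$ and $d\le c$.

Let $g$ be a conjunction or a disjunction of height $d$, and put $i=(d+1)b$. Call $a\in[g]_t$ \emph{new} if it was added by the operation $\cl$. For each new $a$, fix a sunflower $a_1,\ldots,a_s$ in $[g]_t$ with core $a$. We say that $\chi$ \emph{fails} at $(g,t,a)$ if
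\[
\chi[a]\in I_{i-|a|}\qquad\text{but}\qquad\chi[a_j]\notin I_{i-|a_j|}\ \text{ for all }j.
\]
Fix the values of $\chi$ on $a$, and assume that $\chi[a]\in I_{i-|a|}$. Applying (S2) $|a_1|-|a|$ times, and then (S1), we obtain $f\in I_{i-|a_1|}$ which extends $\chi[a]$ and has domain $\dom(a_1)$. The sets $a_j\setminus a$ are pairwise disjoint. Hence the events $\chi[a_j]=f$ are conditionally independent, and each has conditional probability at least $|\fld(B)|^{-b}$. So $\chi$ fails at $(g,t,a)$ with probability at most
\[
\bigl(1-|\fld(B)|^{-b}\bigr)^s\le n^{-\Omega(\log n)}.
\]
There are only polynomially many triples $(g,t,a)$. Thus, with probability tending to $1$, $\chi$ fails nowhere.

Fix such a $\chi$. We prove the claim by induction on $t$, within a stage by induction on $d$, and within a node by downward induction on $|a|$. Assume that $a\in[g]_t$ and $\chi[a]\in I_{(d+1)b-|a|}$.
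\begin{itemize}
\item Let $g$ be an input, with tuple $((e_1,i_1),\ldots,(e_r,i_r))$. Then $(e_1,\ldots,e_r)\in A$, and $\chi[a]$ is a partial homomorphism defined on $e_1,\ldots,e_r$. So the tuple of $g$ is in $Y_\chi$.
\item Let $g$ be a flag $q$. At stage $0$ it is true. If $t>0$, then $a\in[G_q]_{t-1}$ and $|a|\le k$. By (S3) we have $\chi[a]\in I_\ell$, so $\chi[a]$ belongs to every $I_j$. By the induction hypothesis, $G_q$ is true at stage $t-1$. Hence $q$ is true at stage $t$.
\item Let $g$ be a conjunction or a disjunction, and let $a$ be new. Since $\chi$ does not fail at $(g,t,a)$, the induction hypothesis applies to one of the larger terms $a_j$.
\item Let $g$ be a conjunction, and assume that $a$ is not new. Every child $g'$ of $g$ has some height $d'<d$, and there is a term $a'\subseteq a$ in $[g']_t$. Since $|a|\le b$, we have $\chi[a]\in I_{db}$. By (S1),
\[
\chi[a']\in I_{db}\subseteq I_{(d'+1)b-|a'|}.
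\]
So every child is true at stage $t$, and hence so is $g$.
\item If $g$ is a disjunction and $a$ is not new, the same argument applies to one child, with $a'=a$.\qedhere
\end{itemize}
\end{proof}

\subsection{The closure theorem}

The two lemmas combine as follows.

\begin{proposition}\label{transfer}
For all $k$, $c$ and $r$ there is $\ell$ with the following property. Let $A$ and $B$ be nonempty $r$-ary relations with $A\preceq_{k,\ell}B$, and let $M$ be a sufficiently large finite set. If a $(k,c)$-system over $M^r$ accepts every subset of $M^r$ that is isomorphic to $A$, then it accepts some $Y$ with $Y\to B$.
\end{proposition}

\begin{proof}
We use the notation above. The system accepts every $X_P$, so by Lemma~\ref{positive} there is a term $a\in[G]_N$. By (S1) we have $\emptyset\in I_\ell$. By (S2) and (S1), there is then $f\in I_{\ell-|a|}$ with domain $\dom(a)$.

The event $\chi[a]=f$ has probability at least $|\fld(B)|^{-b}$, which does not depend on $n$. For large $n$ there is thus a $\chi$ that satisfies both $\chi[a]=f$ and the conclusion of Lemma~\ref{negative}. If $d$ is the height of $G$, then $I_{\ell-|a|}\subseteq I_{(d+1)b-|a|}$. Hence $G$ is true at stage $N$ on $Y_\chi$, and we can take $Y=Y_\chi$.
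\end{proof}

This gives our first main result.

\begin{theorem}\label{closure}
Let $\cK$ be an isomorphism closed class of nonempty finite relations that is definable in $\INC_k(\nem)$ with built-in relations. Then there is $\ell$ such that
\[
A\in\cK\ \text{ and }\ A\preceq_{k,\ell}B\quad\Longrightarrow\quad A'\to B\ \text{ for some }A'\in\cK .
\]
In particular, if $\cK$ is closed under homomorphisms, then it is closed under $(k,\ell)$-simulation.
\end{theorem}

\begin{proof}
Let $\varphi$ define $\cK$ on arbitrarily large finite models. Take $c$ from Proposition~\ref{systems}, and then $\ell\geq 1$ from Proposition~\ref{transfer}. Assume that $A\in\cK$ and $A\preceq_{k,\ell}B$. By (S2), $B$ is nonempty. Choose a sufficiently large model $M$ on which $\varphi$ defines $\cK$. The system for $\varphi$ and $M$ accepts exactly the subsets of $M^r$ that include a member of $\cK$. In particular it accepts all copies of $A$, so it accepts some $Y$ with $Y\to B$. This $Y$ includes some $A'\in\cK$, and $A'\to B$.
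\end{proof}

\section{The arity hierarchy on ordered models}

We apply the previous section to a tiling problem. A quadruple is viewed as a square \emph{tile} whose left, right, top and bottom sides are coloured by its four components.

\begin{definition}
Let $h\ge1$. A relation $X$ of arity four belongs to $\Strip_h$ if tiles from $X$ can be placed, with repetitions allowed, on all squares of the strip $[h]\times\mathbb N$ so that adjacent sides have the same colour. The strip has $h$ rows, and there is no condition on its outer sides.
\end{definition}

A homomorphism maps tilings to tilings, so $\Strip_h$ is closed under homomorphisms. For the next lemma we use the parity equations of Tseitin \cite{tseitin} on a long grid. Such grids are familiar from trade-offs in proof complexity \cite{bbi,rfjnp}.

\begin{lemma}\label{grid}
For all $h\ge1$ and $\ell$ there are nonempty relations $A\in\Strip_h$ and $B\notin\Strip_h$ with $A\preceq_{h-1,\ell}B$.
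\end{lemma}

\begin{proof}
Consider a grid of cells with $h$ rows and $L=h(4^\ell+2)$ columns. Let $E$ be the set of \emph{edges}, that is, of pairs of adjacent cells. Let $E_C$ be the set of edges that contain the cell $C$. Fix a cell $C_0$. For $z\colon E\to\mathbb F_2$, the \emph{equation} of $C$ is
\[
\sum_{e\in E_C}z(e)=\begin{cases}1&\text{if }C=C_0,\\0&\text{otherwise.}\end{cases}
\]
The sum of all equations is $0=1$, so they have no common solution.

The relation $A$ has one tile for each cell. A side shared with another cell is coloured by the corresponding edge. Outer top sides have colour $\uparrow$, outer bottom sides have colour $\downarrow$, and outer left and right sides have colour $*$. Repeating the grid shows that $A\in\Strip_h$. The relation $B$ has one tile for each cell $C$ and each solution $z\colon E_C\to\mathbb F_2$ of its equation. This tile is obtained from the tile of $C$ in $A$ by changing each colour $e\in E_C$ to $(e,z(e))$.

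Suppose that $B$ tiles the strip. The colour $\uparrow$ occurs only on top sides, and $\downarrow$ only on bottom sides. Hence vertically adjacent tiles belong to vertically adjacent cells, and each column of the strip corresponds to a whole column of the grid. The colours on the right force the next column of the strip to correspond to the next column of the grid, where the last column is followed by the first. Some $L$ consecutive columns thus form the whole grid, and they give a common solution of the equations. Therefore $B\notin\Strip_h$.

We now define the simulation. For $z\colon E\to\mathbb F_2$, let $f_z$ map each $e\in E$ to $(e,z(e))$ and fix the three outer colours. If $z$ violates the equation of exactly one cell, we call this cell the \emph{defect} of $z$. Flipping the values of $z$ along a path of cells that starts at the defect moves the defect to the other end of the path. An interval $J$ of columns is \emph{free} for a partial function $f$ if no edge in $\dom(f)$ contains a cell in $J$.

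Let $I_i$ consist of those $f$ for which there are $z$ and $J$ such that $f\subseteq f_z$, the interval $J$ is free for $f$ and has at least $4^i$ columns, and $z$ has its defect in $J$. Since $J$ is free, $z$ satisfies the equation of every cell that belongs to an edge in $\dom(f)$. So $f$ takes its values in $\fld(B)$ and is a partial homomorphism. The sets $I_i$ decrease and satisfy (S1). The zero function has defect $C_0$, so $\emptyset\in I_\ell$.

For (S2), let $z$ and $J$ witness that $f\in I_{i+1}$, and let $e\in\fld(A)$. An outer colour can simply be added to the domain of $f$. An edge $e$ meets at most two columns, which are adjacent. So $J$ has a subinterval $J'$ that avoids these columns and has length at least $(4^{i+1}-2)/2\ge4^i$. Move the defect into $J'$ along a path inside $J$. The resulting $z'$ still satisfies $f\subseteq f_{z'}$. The restriction of $f_{z'}$ to $\dom(f)\cup\{e\}$ is in $I_i$.

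For (S3), let $z$ and $J$ witness that $f\in I_0$, and assume that $|f|\le h-1$. The edges in $\dom(f)$ meet at most $2(h-1)$ columns, and the other columns form at most $h$ intervals. One of these, say $J'$, has length at least $4^\ell$. Since there are $h$ rows, there is also a row in which no two cells are joined by an edge of $\dom(f)$. Move the defect inside its column to this row, and then along the row into $J'$. This path uses no edge of $\dom(f)$. Hence $f\in I_\ell$.
\end{proof}

With four free variables we now obtain a separation in the empty vocabulary.

\begin{theorem}\label{four}
For every $k\ge4$, the class $\Strip_k$ is defined on all finite models by a formula of $\INC_k$ in the empty vocabulary. It is not definable in $\INC_{k-1}(\nem)$ with built-in relations.
\end{theorem}

\begin{proof}
The second claim follows from Theorem~\ref{closure} and Lemma~\ref{grid}. For the first, consider
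\[
\exists u_1\ldots u_k\,\exists v_1\ldots v_k\,\exists z_0\ldots z_k\,
\Bigl(\bigwedge_{i=1}^k u_iv_iz_{i-1}z_i\subseteq x_1x_2x_3x_4\ \land\ \bar v\subseteq\bar u\Bigr).
\]
Suppose that a nonempty team $T$ satisfies this formula. Each assignment in the witnessing team describes a column of tiles from $T(\bar x)$, with left colours $\bar u$ and right colours $\bar v$. By the last atom, each such column can be followed by another. So $T(\bar x)\in\Strip_k$. Conversely, given a tiling by $T(\bar x)$, we obtain a witnessing team by combining every assignment of $T$ with every column of the tiling.
\end{proof}

To reduce the number of free variables to one, we code tiles by numbers. We identify a finite linear order with $([n],<)$. For $\varepsilon\in\{0,1\}$, let $\BIT_\varepsilon(x,y)$ mean that the coefficient of $2^y$ in the binary expansion of $x$ is $\varepsilon$. The graphs of addition and multiplication on $[n]$ are first-order definable from $<$ and $\BIT_1$, uniformly in $n$ \cite[Theorem~1.17]{immerman}. The next lemma uses the method of \cite{gh} to obtain these predicates from binary atoms.

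\begin{lemma}\label{bit}
For $\varepsilon\in\{0,1\}$ there is a formula of $\INC_2$ in the vocabulary $\{<\}$ that is satisfied by the same teams as the literal $\BIT_\varepsilon(x,y)$, on all finite linear orders with at least two elements.
\end{lemma}

\begin{proof}
Let $S_0$ and $S_1$ be binary relation symbols. Let $\rho_\varepsilon(u,v)$ be a first-order formula, positive in $S_0$ and $S_1$, which says that either $u=0$ and $\varepsilon=0$, or $u>0$ and
\[
\bigl(S_{1-\varepsilon}(u-1,v)\land\forall j<v\;S_1(u-1,j)\bigr)\ \lor\
\bigl(S_{\varepsilon}(u-1,v)\land\exists j<v\;S_0(u-1,j)\bigr).
\]
This is the rule for adding one in binary. Call $(S_0,S_1)$ \emph{supported} if, for both $\varepsilon$, every pair in $S_\varepsilon$ satisfies $\rho_\varepsilon$. Then $(\BIT_0,\BIT_1)$ is supported, and both of its relations are nonempty. By induction on $u$, every supported pair satisfies $S_0\subseteq\BIT_0$ and $S_1\subseteq\BIT_1$.

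Take pairs of new variables $\bar s_0$ and $\bar s_1$. Write $\rho_\varepsilon(\bar s_\varepsilon)$ in prenex negation normal form $\Pi\mu$, with new variables in the prefix $\Pi$. Let $S_{\varepsilon_1}(\bar t_1),\ldots,S_{\varepsilon_p}(\bar t_p)$ be the occurrences of $S_0$ and $S_1$ in $\mu$. Put
\[
\rho^*_\varepsilon:=\Pi\,\exists\bar w_1\ldots\exists\bar w_p\Bigl(\bigwedge_{i=1}^p\bar w_i\subseteq\bar s_{\varepsilon_i}\land\mu'\Bigr),
\]
where $\mu'$ results from $\mu$ by replacing the $i$th occurrence by $\bar t_i=\bar w_i$.

Let $T$ be a nonempty team, and interpret $S_0$ and $S_1$ as $T(\bar s_0)$ and $T(\bar s_1)$. The quantifiers of $\rho^*_\varepsilon$ do not change these relations, so each atom $\bar w_i\subseteq\bar s_{\varepsilon_i}$ acts as the literal $S_{\varepsilon_i}(\bar w_i)$. The relations are nonempty and occur positively in $\mu$. Hence $\mu$ is equivalent to $\exists\bar w_1\ldots\exists\bar w_p(\bigwedge_iS_{\varepsilon_i}(\bar w_i)\land\mu')$. It follows that $T$ satisfies $\rho^*_0\land\rho^*_1$ if and only if $(T(\bar s_0),T(\bar s_1))$ is supported. The required formula is therefore
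\[
\exists\bar s_0\exists\bar s_1\,(xy\subseteq\bar s_\varepsilon\land\rho^*_0\land\rho^*_1).\qedhere
\]
\end{proof}

We can now prove the hierarchy theorem.

\begin{theorem}\label{hierarchy}
For every $k\ge2$ there is a formula $\theta_k(x)$ of $\INC_k$, with one free variable and in the vocabulary $\{<\}$, that has the following property. Let $\varphi(x)$ be a formula of $\INC_{k-1}(\nem)$ in any vocabulary. If $m$ is sufficiently large, then in every expansion of $([m^4],<)$ that interprets this vocabulary there is a team on which $\theta_k$ and $\varphi$ disagree.

In particular, on finite linear orders the formulas with one free variable form a strict hierarchy
\[
\INC_1<\INC_2<\INC_3<\cdots .
\]
\end{theorem}

\begin{proof}
Let $m\ge2$. We identify each element of $[m^4]$ with the tile in $[m]^4$ given by its four digits in base $m$. The number $m$ and the digits of an element are first-order definable from $<$, addition and multiplication, by formulas that do not depend on $m$. Let $\bar u$ and $\bar v$ be $k$-tuples of variables, and let $\bar y$ be a $4k$-tuple. There is then a first-order formula $\gamma(\bar u,\bar v,\bar y)$ in the vocabulary $\{<,\BIT_1\}$ which says the following:
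\begin{itemize}
\item the bottom colour of $y_i$ is the top colour of $y_{i+1}$, for $1\le i<4k$;
\item the $4k$ digits of $\bar u$ are, in order, the left colours of $y_1,\ldots,y_{4k}$;
\item the $4k$ digits of $\bar v$ are, in order, their right colours.
\end{itemize}
Write $\gamma$ in negation normal form, and replace its literals $\BIT_1$ and $\neg\BIT_1$ by the formulas of Lemma~\ref{bit}. The result is a formula $\gamma^*\in\INC_2$ in the vocabulary $\{<\}$ that is satisfied by the same teams as $\gamma$. Put
\[
\theta_k(x):=\exists\bar u\,\exists\bar v\,\exists\bar y\,\Bigl(\bigwedge_{i=1}^{4k}y_i\subseteq x\ \land\ \bar v\subseteq\bar u\ \land\ \gamma^*\Bigr).
\]
Since $k\ge2$, this is a formula of $\INC_k$. As in the proof of Theorem~\ref{four}, a nonempty team $T$ of $([m^4],<)$ satisfies $\theta_k$ if and only if $T(x)$, viewed as a set of tiles, belongs to $\Strip_{4k}$.

Suppose that, for infinitely many $m$, the formula $\varphi$ agrees with $\theta_k$ on all teams of some expansion of $([m^4],<)$. For these $m$, Proposition~\ref{systems} gives $(k-1,c)$-systems over $[m^4]$, where $c$ does not depend on $m$. Since $\Strip_{4k}$ is closed under supersets, they accept exactly the sets of tiles that belong to $\Strip_{4k}$. They have at most $cm^{4k-4}$ flags and at most $m^{4c}$ nodes. So they are also $(4k-1,4c)$-systems over $[m]^4$.

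Take $\ell$ from Proposition~\ref{transfer} for the parameters $4k-1$, $4c$ and $4$. Take $A$ and $B$ from Lemma~\ref{grid} for this $\ell$ and $h=4k$. The systems accept all copies of $A$. For sufficiently large $m$ they therefore accept some $Y$ with $Y\to B$. But then $Y\in\Strip_{4k}$, and hence $B\in\Strip_{4k}$, a contradiction.
\end{proof}

\section{Concluding remarks}

We have shown that a homomorphism closed class which is definable with $k$-ary inclusion atoms and arbitrary built-in relations is closed under $(k,\ell)$-simulation for some $\ell$. The same argument shows that the arity hierarchy of inclusion logic is strict on finite linear orders for formulas with one free variable. In modal logic, where arity does not affect expressive power, bounding it lowers the complexity of satisfiability from EXPTIME-complete to PSPACE-complete.

Removing the last free variable from Theorem~\ref{hierarchy} would require a different kind of lower bound. Consider a Boolean circuit with at most $n^k$ gates, each of which is an input literal or a binary conjunction or disjunction. If the circuit is given by built-in relations on $k$-tuples, then it is evaluated by the $\INC_k$-sentence
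\[
\exists\bar o\,\exists\bar u\,\exists\bar v\,\exists\bar w\,(\bar o\subseteq\bar u\land\bar v\subseteq\bar u\land\bar w\subseteq\bar u\land\alpha).
\]
Here the first-order formula $\alpha$ says that $\bar o$ is the output gate, and that $\bar u$ is a true literal, the conjunction of $\bar v$ and $\bar w$, or a disjunction with argument $\bar v$. Sentences of inclusion logic can be evaluated in polynomial time \cite{gh}. A version of Theorem~\ref{hierarchy} for sentences about binary words would thus give, for every $k$, a language in PTIME without circuits of size $n^k$. To our knowledge this is open. Our proof avoids the difficulty because the existence of a nonempty satisfying subteam is computed from the team without negations.

Two questions remain. Is the arity hierarchy strict for sentences when the linear order is the only built-in relation? And, since Theorem~\ref{closure} gives only a necessary condition, is there a converse within inclusion logic? More precisely, let a homomorphism closed class of $r$-ary relations be definable in $\INC$ and closed under $(k,\ell)$-simulation, where $k\ge r$. Is it then definable in $\INC_k$ with built-in relations?

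\begin{thebibliography}{99}\small

\bibitem{ac} F.~Afrati and S.~Cosmadakis. Expressiveness of restricted recursive queries. In \emph{Proc.\ STOC}, 1989.

\bibitem{acy} F.~Afrati, S.~Cosmadakis and M.~Yannakakis. On Datalog vs.\ polynomial time. \emph{J.\ Comput.\ Syst.\ Sci.}\ 51, 1995.

\bibitem{ab} N.~Alon and R.~Boppana. The monotone circuit complexity of Boolean functions. \emph{Combinatorica} 7, 1987.

\bibitem{bbi} P.~Beame, C.~Beck and R.~Impagliazzo. Time-space trade-offs in resolution: superpolynomial lower bounds for superlinear space. \emph{SIAM J.\ Comput.}\ 45, 2016.

\bibitem{er} P.~Erd\H os and R.~Rado. Intersection theorems for systems of sets. \emph{J.\ London Math.\ Soc.}\ 35, 1960.

\bibitem{fv} T.~Feder and M.~Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J.\ Comput.}\ 28, 1998.

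\bibitem{galliani} P.~Galliani. Inclusion and exclusion dependencies in team semantics: on some logics of imperfect information. \emph{Ann.\ Pure Appl.\ Logic} 163, 2012.

\bibitem{gh} P.~Galliani and L.~Hella. Inclusion logic and fixed point logic. In \emph{Proc.\ CSL}, 2013. arXiv:1304.4267.

\bibitem{ggks} A.~Garg, M.~G\"o\"os, P.~Kamath and D.~Sokolov. Monotone circuit lower bounds from resolution. \emph{Theory of Computing} 16, 2020.

\bibitem{gmrs} M.~G\"o\"os, G.~Maystre, K.~Risse and D.~Sokolov. Supercritical tradeoffs for monotone circuits. arXiv:2411.14268, 2024.

\bibitem{grohe} M.~Grohe. Arity hierarchies. \emph{Ann.\ Pure Appl.\ Logic} 82, 1996.

\bibitem{hannula} M.~Hannula. Hierarchies in inclusion logic with lax semantics. \emph{ACM Trans.\ Comput.\ Log.}\ 19, 2018. arXiv:1401.3235.

\bibitem{hkmv} L.~Hella, A.~Kuusisto, A.~Meier and H.~Vollmer. Satisfiability of modal inclusion logic: lax and strict semantics. arXiv:1504.06409.

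\bibitem{hlv} L.~Hella, K.~Luosto and J.~V\"a\"an\"anen. Dimension in team semantics. arXiv:2304.03354, 2023.

\bibitem{hs} L.~Hella and J.~Stumpf. The expressive power of modal logic with inclusion atoms. In \emph{Proc.\ GandALF}, EPTCS 193, 2015. arXiv:1509.07204.

\bibitem{hodges} W.~Hodges. Compositional semantics for a language of imperfect information. \emph{Logic J.\ IGPL} 5, 1997.

\bibitem{imhof} H.~Imhof. Computational aspects of arity hierarchies. In \emph{Proc.\ CSL}, 1996.

\bibitem{immerman} N.~Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem{kv} P.~Kolaitis and M.~Vardi. On the expressive power of Datalog: tools and a case study. \emph{J.\ Comput.\ Syst.\ Sci.}\ 51, 1995.

\bibitem{ladner} R.~Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM J.\ Comput.}\ 6, 1977.

\bibitem{lmmpz} S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi and J.~Zhang. Lifting with sunflowers. In \emph{Proc.\ ITCS}, 2022.

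\bibitem{nm} K.~Nakayama and A.~Maruoka. Loop circuits and their relation to Razborov's approximation model. \emph{Inf.\ Comput.}\ 119, 1995.

\bibitem{razborov} A.~Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl.\ Akad.\ Nauk SSSR} 281, 1985.

\bibitem{rfjnp} S.~de Rezende, N.~Fleming, D.~Janett, J.~Nordstr\"om and S.~Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler--Leman. arXiv:2411.14267, 2024.

\bibitem{ronnholm} R.~R\"onnholm. Capturing $k$-ary existential second order logic with $k$-ary inclusion--exclusion logic. \emph{Ann.\ Pure Appl.\ Logic} 169, 2018.

\bibitem{tseitin} G.~Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\bibitem{vaananen} J.~V\"a\"an\"anen. \emph{Dependence Logic}. Cambridge University Press, 2007.

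\end{thebibliography}

\end{document}
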